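# Relevance of Independent Instruments: Guaranteed Identification and Minimax Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument that is independent of the structural noise can identify causal functions that moment restrictions miss. Whether it does so depends on the hidden confounder. We determine what the law of covariates and instrument guarantees on its own. Under overlap and a moment condition, some confounding makes $N$ given causal functions observationally equivalent if and only if an explicit space of dimension at most $N$ is mean independent of the instrument. For bounded functions, point identification is therefore guaranteed exactly when the classical rank or completeness condition holds. Beyond that condition, independence can guarantee a finite list. An instrument that first acts on the $k$th moment of a scalar covariate leaves exactly $k$ slopes in the worst case. With $p$ covariates and a binary instrument, the worst-case number has order $4^p/\sqrt p$ for generic first stages, and no regular first stage does better. Confidence regions based on HSIC attain the optimal list length, uniformly over the confounding. In the scalar case they also attain the minimax rate $n^{-1/(2k)}$.

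## 1 Introduction

Suppose that a response $Y$ is a function $f$ of covariates $X$ plus noise, and that hidden variables make the noise dependent on $X$. An instrumental variable (IV) $Z$ recovers $f$ if it is exogenous and relevant. In the classical theory these requirements are separate. Exogeneity concerns the noise and is defended on substantive grounds. Relevance is the rank condition or, nonparametrically, completeness (Newey & Powell, 2003). It is a property of the law of $(X,Z)$, which we call the *first stage*, and it ensures identification whatever the confounder does.

Saengkyongam et al. (2022) stress that the usual arguments for exogeneity give full independence of $Z$ and the noise. They exhibit models in which this identifies $f$ although $Z$ does not move the mean of $X$, or takes fewer values than there are parameters. They estimate $f$ by minimizing the Hilbert–Schmidt independence criterion (HSIC), a method they call HSIC-X. Their identifiability condition, however, contains the unobserved noise. They show that deleting the noise from it gives a condition that is neither necessary nor sufficient (their Proposition 2.2). This leaves a basic question open: given a first stage, what does an independent instrument guarantee?

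We answer this question by eliminating the noise exactly. In Section 2 we characterize the finite sets of causal functions that some confounding makes indistinguishable. The criterion is nonparametric, and for two functions it reduces to failure of the rank condition. For linear models we then decide when the number of indistinguishable parameters is bounded. We also find its sharp order of growth for instruments with finitely many values.

In Section 3 we turn to finite samples. Without assuming identifiability, we show that a sublevel set of HSIC contains the causal parameter and shrinks to a list of the smallest possible length. We give upper and lower bounds on the rate, and they match in several natural cases. Table 1 summarizes the linear case. The proofs are collected in Appendix A.

### 1.1 Further Related Work

The closest work is Loh (2019), who treats a binary instrument and a covariate with $K$ values. He bounds the number of solutions by $K!$ using Bézout's theorem. For $K\ge3$ he shows that every first stage with positive probabilities admits a response with two solutions. Theorem 2.1 extends this to an equivalence for arbitrary first stages, and our upper bounds build on his use of polynomial moment equations. Loh also proves point identification for generic laws of the *unobserved* noise. Our results complement these by holding for every such law.

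Dunker et al. (2014) and Centorrino et al. (2019) give identification conditions that involve the noise. Torgovitsky (2015) and D'Haultfœuille & Février (2015) assume a monotone mechanism for $X$. Tsyawo & Soale (2021) combine a dependence condition on $(X,Z)$ with a conditional median restriction on the noise. Kivva et al. (2025) identify an effect uniquely or up to two candidates in a specific linear model with two environments. To our knowledge, no exact first-stage criterion was known for the unrestricted model.

Several tools come from other fields. A bounded variable is a difference of two identically distributed variables exactly when it is centered (see Adams & Rosenblatt, 2019, and the work of Anosov and Kwapień discussed there). For finitely many instrument values, Theorem 2.1 can be deduced from this fact. The space in Theorem 2.2 adapts the least interpolation space of de Boor & Ron (1990). The algebraic problem in Section 2.2 is a real version of the lifting problem for homogeneous ideals (Roitman, 1988). The iterated powers in our lower bound are familiar from the effective Nullstellensatz (Kollár, 1988). Rates $n^{-1/(2k)}$ also arise in models with singular information (Rotnitzky et al., 2000).

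## 2 Identifiability from the First Stage

An *IV model* is a structural causal model

$$Z:=\epsilon_Z,\qquad U:=\epsilon_U,\qquad X:=g(Z,U,\epsilon_X),\qquad Y:=f(X)+h(U,\epsilon_Y)$$

with jointly independent noise variables and measurable $f,g,h$. Here $X$ and $Z$ take values in Euclidean spaces, $Y$ is real and $U$ is hidden. We do not center the noise, so the causal function $f$ is of interest up to an additive constant. It satisfies the *independence restriction*

$$Y-f(X)\perp\!\!\!\perp Z. \tag{1}$$

Fix the first stage. We call a set $T$ of functions *confusable* if there is a real variable $Y$, defined jointly with $(X,Z)$, such that (1) holds for all $f\in T$.

This is exactly observational equivalence. Given such a $Y$ and any $f\in T$, put $U=Y-f(X)$ and $h(U,\epsilon_Y)=U$, and let $g$ sample from the conditional law of $X$ given $(Z,U)$. The resulting IV models have different causal functions but the same law of $(X,Y,Z)$.

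Our first result makes no assumption on the first stage.

**Theorem 2.1 (Guaranteed point identification).** *Let $f-f'$ be bounded. Then $\{f,f'\}$ is confusable if and only if $\mathbb E[f(X)-f'(X)\mid Z]$ is almost surely constant.*

Thus, within a vector space of bounded functions, (1) identifies the causal function for every confounding if and only if the conditional moment restriction does. For bounded features this is the rank condition, and for all bounded functions it is bounded completeness. Any additional point identification depends on the particular confounder.

### 2.1 A General Criterion

Independence does give new guarantees for three or more functions. Let $T=\{f_1,\dots,f_N\}$, and assume that all differences $f_j(X)-f_l(X)$ have finite moments of every order. Define the *least space* $\Pi(T)$ as the set of functions $q$, modulo null sets, for which there are real Laurent polynomials $a_1,\dots,a_N$ with

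$$\sum_{j=1}^N a_j(t)\,e^{tf_j(X)}\longrightarrow q(X)\quad\text{almost surely as }t\to0. \tag{2}$$

It is a vector space of dimension at most $N$ (Appendix A.3), and it does not change when one function is subtracted from all $f_j$. For example, $\Pi(\{f,f'\})=\operatorname{span}\{1,f-f'\}$. Similarly, $\Pi(\{0,f,f',f+f'\})=\operatorname{span}\{1,f,f',ff'\}$ whenever these four functions are linearly independent.

We use two assumptions.

**(A1) Overlap.** There is a measure $\nu$ with the same null sets as the law of $X$ such that $\mathbb P(X\in\cdot\mid Z=z)\ge\nu$ for almost all $z$.

**(A2) Bounded conditional moments.** For all $f,f'\in T$ and $k\ge1$, the variable $\mathbb E[|f(X)-f'(X)|^k\mid Z]$ is essentially bounded.

If $Z$ takes finitely many values, (A2) is automatic and (A1) says that the conditional laws of $X$ have the same null sets.

**Theorem 2.2 (Characterization of confusable sets).** *Consider the condition*

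$$\mathbb E[q(X)\mid Z]=\mathbb E[q(X)]\quad\text{for all }q\in\Pi(T). \tag{3}$$

*(i) If $T$ is confusable, then (3) holds.*

*(ii) If (A1), (A2) and (3) hold, then $T$ is confusable. Moreover, given $f\in T$ and $\delta\in(0,1)$, one can choose $Y$ so that the conditional density of $Y-f(X)$ given $(X,Z)$ lies between $(1-\delta)\pi$ and $(1+\delta)\pi$, for a density $\pi$ with all moments finite.*

Part (i) needs no moments of the noise. Part (ii) says that at most $N-1$ conditional means decide whether $N$ full independence statements can hold together. It also shows that arbitrarily weak confounding suffices, though the scale of $\pi$ depends on $\delta$. Assumption (A2) is necessary if the noise variables are to have all moments, since $f(X)-f'(X)$ is a difference of two variables that are each independent of $Z$.

### 2.2 Counting the Candidates

Now let $f_\theta=\theta^\top\phi$ with $\theta\in\mathbb R^p$, write $W=\phi(X)$, and identify $f_\theta$ with $\theta$. Call the first stage *regular* if (A1) holds, (A2) holds for all $f_\theta$, and no nonzero polynomial vanishes almost surely at $W$. This covers, for instance, $\phi(x)=x$ with a finitely valued instrument and positive conditional densities with all moments finite.

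The *moment forms* of degree $k\ge1$ are the elements of

$$\mathcal K_k=\big\{\theta\mapsto\operatorname{Cov}\big(\eta(Z),(\theta^\top W)^k\big):\ \eta\text{ bounded and measurable}\big\}.$$

This is a vector space of homogeneous polynomials, determined by the first stage.

**Corollary 2.3.** *For a regular first stage, a finite set $T\subset\mathbb R^p$ is confusable if and only if, for every $k\ge1$, each $F\in\mathcal K_k$ agrees on $T$ with a polynomial of degree less than $k$.*

To interpret this, expand the equation $\operatorname{Cov}(\eta(Z),(\theta^\top W-Y)^k)=0$ in $\theta$. The first stage fixes its leading form, and the confounder supplies the lower order terms. The corollary says that there is no further obstruction.

We attach three numbers in $\mathbb N\cup\{\infty\}$ to the first stage.

- The *ambiguity* $L$ is the supremum of the sizes of finite confusable sets.
- The *contact order* $\kappa$ is the supremum of all $N$ for which there is a real analytic curve $\theta(s)$, with $\theta'(0)\ne0$, along which each $F\in\mathcal K_k$ agrees up to $O(s^N)$ with a polynomial of degree less than $k$, for every $k$.
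- The *degree* is $D=\dim\mathbb R[\theta]/I$, where $I$ is the ideal generated by all moment forms.

**Theorem 2.4 (Guaranteed finite identification).** *Let the first stage be regular, and put $V_0=\{v\in\mathbb R^p:\mathbb E[v^\top W\mid Z]\text{ is constant}\}$.*

*(i) We have $L\le D$ and $\kappa\le D$. Each of $L<\infty$ and $D<\infty$ is equivalent to the following condition on $v\in\mathbb C^p$:*

$$\mathbb E[(v^\top W)^k\mid Z]\text{ is constant for all }k\ge1\quad\Longrightarrow\quad v=0. \tag{4}$$

*(ii) If $V_0=\{0\}$, then $L=\kappa=D=1$.*

*(iii) Let $V_0=\mathbb Rv$ be a line, and let $k_*<\infty$ be the smallest $k$ for which $\mathbb E[(v^\top W)^k\mid Z]$ is not constant. Then $L=\kappa=D=k_*$, and any $k_*$ points on a line parallel to $v$ are confusable.*

Condition (4) is a complex counterpart of the noise-free condition considered by Saengkyongam et al., namely that $v^\top W\perp\!\!\!\perp Z$ only for $v=0$. Real directions do not suffice. If $Z\in\{0,1\}$ and $W\mid Z\sim\mathcal N(0,(1+Z)I_2)$, every nonzero real projection depends on $Z$. Yet $v=(1,\mathrm i)$ violates (4), so $L=\infty$.

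These results also explain their example $X=ZU+\epsilon_X$ with Gaussian variables. There $\operatorname{Var}(X\mid Z)=1+Z^2$ is unbounded, which rules out a second slope for every square integrable noise. If $Z$ is restricted to a bounded interval, then $L=2$.

**Example 2.5 (One variance instrument per covariate).** Let $\phi(x)=x$. Let $(X_j,Z_j)$, $j\le p$, be independent pairs with regular laws, $\mathbb E[X_j\mid Z_j]=0$ and $\mathbb E[X_j^2\mid Z_j]$ nonconstant. Every $\theta_j^2$ is a moment form, and no moment form contains a squarefree monomial. Hence $I=(\theta_1^2,\dots,\theta_p^2)$. On $\{0,1\}^p$ we have $\theta_j^2=\theta_j$. Along the curve $\theta_j=s^{2^{j-1}}$ we have $\theta_j^2=\theta_{j+1}$ for $j<p$ and $\theta_p^2=s^{2^p}$. Therefore $L=\kappa=D=2^p$.

### 2.3 Instruments with Finitely Many Values

Let $Z$ take $m\ge2$ values $z_0,\dots,z_{m-1}$. For $p\ge m$, the moment restriction leaves a continuum of parameters. For a binary instrument, a Bézout argument like Loh's would bound the number of solutions of (1) by $p!$. The true order is exponential.

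We say that a property holds for *generic* first stages if it holds whenever a certain nonzero polynomial, depending only on $p$ and $m$, does not vanish. The arguments of this polynomial are finitely many of the contrasts $\mathbb E[W^\beta\mid Z=z_a]-\mathbb E[W^\beta\mid Z=z_0]$, where $\beta\neq0$ is a multi-index. Every regular first stage is a total variation limit of generic regular ones.

**Theorem 2.6 (Sharp order of the ambiguity).** *Let $\gamma_m=m^{m/(m-1)}/(m-1)$. There are constants $c_m,C_m>0$ such that the following hold for all $p$.*

*(i) Every regular first stage satisfies $\min(L,\kappa)\ge c_m\gamma_m^p/\sqrt p$.*

*(ii) With $k=\lceil p/(m-1)\rceil$, generic regular first stages satisfy*

$$L\le\binom{p+k+1}{k}\le C_m\frac{\gamma_m^p}{\sqrt p}.$$

Since $\gamma_2=4$, a generic binary instrument determines $p$ real effects up to about $2p$ bits, whatever the confounding. Genericity cannot be dropped from (ii). If the conditional laws of $W$ are exchangeable, all moment forms are constant on permutation orbits, so $L\ge p!$.

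**Table 1.** Guarantees for regular first stages. The rates refer to lists of estimates and bounded $\phi$ (Section 3).

| First stage | Ambiguity $L$ | Minimax rate |
|---|---|---|
| Rank condition holds | $1$ | $n^{-1/2}$ |
| $p=1$, $Z$ first acts on the $k$th moment | $k$ | $n^{-1/(2k)}$ |
| One variance instrument per covariate | $2^p$ | $n^{-1/2^{p+1}}$ |
| Binary $Z$, generic | of order $4^p/\sqrt p$ | polynomial, no faster than $n^{-C\sqrt p/4^p}$ |
| Condition (4) fails | $\infty$ | no uniformly consistent list |

## 3 Estimation under Arbitrary Confounding with HSIC

Fix a regular first stage with bounded $\phi$, and let $\Theta$ be the closed unit ball of $\mathbb R^p$. Let $\mathcal M$ consist of all pairs $(P,\theta^0)$ such that $P$ is a law of $(X,Y,Z)$ with this first stage, $\mathbb E_PY^2\le1$, and $\theta^0\in\Theta$ satisfies (1). We observe $n$ independent draws from $P$.

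### 3.1 Confidence Regions

Take a Gaussian kernel with fixed bandwidth for the residuals, and a bounded, continuous, characteristic kernel $k_Z$ on the support of $Z$. Let $\widehat{\operatorname{HSIC}}_n(\theta)$ be the HSIC of $Y-\theta^\top W$ and $Z$ under the empirical distribution (Gretton et al., 2008). For $A>0$ put

$$\hat C_n=\{\theta\in\Theta:\widehat{\operatorname{HSIC}}_n(\theta)\le A^2/n\}.$$

**Theorem 3.1 (Uniform guarantees for HSIC).** *Assume (4) and fix $\alpha\in(0,1)$. There are constants $A,C$ and a sequence $\rho_n\to0$ such that, for all $n$ and all $(P,\theta^0)\in\mathcal M$, the following hold with probability at least $1-\alpha$:*

*(i) $\theta^0\in\hat C_n$;*

*(ii) $\hat C_n$ is covered by $D$ balls of radius $Cn^{-1/(2D)}$;*

*(iii) $\hat C_n$ is covered by $L$ balls of radius $\rho_n$.*

Whenever $\hat C_n$ is nonempty, it contains the HSIC-X estimate, that is, the global minimizer over $\Theta$. Under the rank condition, HSIC-X is thus uniformly root-$n$ consistent. In general, the centers of the covering balls, chosen from a fine grid, form a list of estimates.

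### 3.2 Lower Bounds

A *list estimator of length $\ell$* is a measurable function $\hat T$ of the data that returns $\ell$ points of $\mathbb R^p$. It may use knowledge of the first stage.

**Theorem 3.2 (Optimality).** *Fix $\ell\ge1$.*

*(i) If $\ell<L$, there is $c>0$ such that, for all $n$ and all list estimators of length $\ell$,*

$$\sup_{(P,\theta^0)\in\mathcal M}P^n\big(\operatorname{dist}(\theta^0,\hat T)\ge c\big)\ge\frac1{\ell+1}.$$

*(ii) For every integer $1\le N\le\kappa$, there is $c>0$ such that, for all $n$ and all list estimators of length $\ell$,*

$$\sup_{(P,\theta^0)\in\mathcal M}P^n\big(\operatorname{dist}(\theta^0,\hat T)\ge cn^{-1/(2N)}\big)\ge\frac1{2\ell+2}.$$

Hence $L$ is exactly the shortest list length that permits uniform consistency. When $L=\kappa=D$, as in the first three rows of Table 1, HSIC attains the optimal length and rate simultaneously.

## 4 Conclusion and Future Work

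The first stage determines exactly which finite sets of causal functions hidden confounding can make indistinguishable. For bounded features, independence adds no guaranteed point identification to the moment restriction. It can, however, replace a continuum of candidates by a finite list, which HSIC recovers.

These are worst-case statements, and a particular confounder may allow much more. Two questions remain open. Our rate exponents $1/(2D)$ and $1/(2\kappa)$ are not shown to agree in general. Also, Theorem 2.2 covers discrete covariates and polynomial bases, but the counts in Theorem 2.6 do not, because such features satisfy algebraic relations.

## A Proofs

We write $\hat k(t)=\int e^{\mathrm ity}k(y)\,dy$. A real variable $R$ is independent of $Z$ if and only if $\mathbb E[e^{\mathrm itR}\mid Z]$ is almost surely constant for each $t$. Conditional expectations are computed from fixed regular conditional laws, and null sets are discarded as needed.

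### A.1 Constructing Confounders

Call a family of smooth functions $u:[-t_0,t_0]\to\mathbb C$ *admissible* if each satisfies $u(0)=0$ and $u(-t)=\overline{u(t)}$, and the derivatives of each order are bounded uniformly over the family. A *weight* is a measurable function $w_t(x,z)$ such that the functions $t\mapsto w_t(x,z)-1$ form an admissible family.

**Lemma A.1.** *Given an admissible family and $\delta>0$, there is a positive probability density $\pi$ with all moments finite and $\hat\pi$ supported in $(-t_0,t_0)$, such that for each member $u$, the product $u\hat\pi$ is the Fourier transform of a real function $\pi_u$ with $|\pi_u|\le\delta\pi$.*

*In particular, for every weight $w$ there is a variable $R$ with*

$$\mathbb E[e^{\mathrm itR}\mid X,Z]=\hat\pi(t)\,w_t(X,Z), \tag{5}$$

*where the right side is zero for $|t|\ge t_0$.*

*Proof.* Choose a Schwartz probability density $\varphi$ with $\hat\varphi$ compactly supported in $(-t_0,t_0)$. A normalized square of the inverse transform of a real even bump function will do. Define $k_u$ by $\hat k_u(t)=u(t)\hat\varphi(t)/(-\mathrm it)$. By admissibility, the $k_u$ are real and form a bounded set in Schwartz space. So $K=\varphi+\sup_u|k_u|$ decays faster than every power.

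Choose $R_j\ge2^j$ successively so that $\int K(y)\prod_{j\le J}(1+|y|/R_j)\,dy<2\int K$ for every $J$. Put

$$V(y)=\sum_{j\ge1}\log(1+|y|/R_j).$$

Then $V$ is subadditive, $1$-Lipschitz and increasing in $|y|$. Also $\int Ke^V<\infty$, and $e^{-V}$ decays faster than every power.

For $\sigma\ge1$, let $\tau$ be the density proportional to $e^{-V(y/\sigma)}$. It satisfies $|\tau'|\le\tau/\sigma$ almost everywhere and

$$e^{-V(y')}\le\tau(y-y')/\tau(y)\le e^{V(y')}.$$

Set $\pi=\varphi*\tau$ and $\pi_u=k_u*\tau'$. Then $\hat\pi_u=u\hat\pi$, and

$$\pi\ge\tau\int\varphi e^{-V},\qquad|\pi_u|\le\frac{\tau}{\sigma}\int Ke^{V}.$$

A large $\sigma$ proves the first claim. For the second, take $\delta<1$ and give $R$ the conditional density $\pi+\pi_u$ with $u(t)=w_t(x,z)-1$. This function is nonnegative and jointly measurable, and it integrates to one because $u(0)=0$. ∎

Let $\Gamma(x)\ge1$ be measurable. Call $Q(t,x)$ *tame* if it is measurable in $x$, entire in $t$, real for real $t$, and for each $a\ge0$ there is $C$ with

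$$|\partial_t^aQ(t,x)|\le C\,\Gamma(x)^C\exp\big(C|\operatorname{Re}t|\,\Gamma(x)\big)\quad\text{for all complex }|t|\le1. \tag{6}$$

**Lemma A.2.** *Assume (A1), and let $\mathbb E[\Gamma(X)^k\mid Z]$ be bounded for each $k$. Let $Q=(Q_1,\dots,Q_J)^\top$ have tame components. Suppose that the $Q_j(0,X)$ are linearly independent and have constant conditional means given $Z$. Then there is $t_0>0$ with the following properties.*

*(i) There is a bounded $\mathbb R^J$-valued function $\psi$, supported where $\Gamma$ is bounded, such that $G(t)=\int Q(t,x)\psi(x)^\top\nu(dx)$ is holomorphic and invertible near the disc $|t|\le t_0$.*

*(ii) There is a weight $w$ such that $\mathbb E[w_t(X,Z)Q(-\mathrm it,X)\mid Z]$ is constant for every $t\in[-t_0,t_0]$.*

*Proof.* Since $\nu$ has the same null sets as the law of $X$, the functions $Q_j(0,\cdot)\mathbf 1\{\Gamma\le a\}$ are linearly independent in $L^2(\nu)$ for large $a$. Let $\psi$ be the dual basis in their span. Then $G(0)$ is the identity, and (i) follows from (6).

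By (A1), $\nu\otimes\mathbb P^Z$ has a density $\omega(x,z)\in[0,1]$ with respect to the law of $(X,Z)$. For almost all $z$, we have $\omega(x,z)\,\mathbb P(dx\mid Z=z)=\nu(dx)$. Define

$$w_t(x,z)=1+\omega(x,z)\,\psi(x)^\top G(-\mathrm it)^{-1}\big(\mathbb E[Q(-\mathrm it,X)]-\mathbb E[Q(-\mathrm it,X)\mid Z=z]\big).$$

The last factor vanishes at $t=0$. Its derivatives of each order are bounded uniformly in $z$, by (6) and the moment assumption. Conjugate symmetry holds because $Q$ is real for real $t$. So $w$ is a weight, and substitution gives $\mathbb E[w_tQ(-\mathrm it,X)\mid Z]=\mathbb E[Q(-\mathrm it,X)]$. ∎

### A.2 Proof of Theorem 2.1

Put $\Delta=f(X)-f'(X)$. The pair is confusable exactly when there is a variable $R$ such that $R$ and $R+\Delta$ are each independent of $Z$. In that case $\mathbb E[e^{\mathrm itR}(e^{\mathrm it\Delta}-1)/(\mathrm it)\mid Z]$ is constant for $t\ne0$. It converges in $L^1$ to $\mathbb E[\Delta\mid Z]$ as $t\to0$, which is therefore constant.

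For the converse, shift and rescale so that $\mathbb E[\Delta\mid Z]=0$ and $|\Delta|\le1$. Let $b(y)=\mathrm iy/(e^{\mathrm iy}-1)$, with $b(0)=1$. Choose $t_0\le1$ such that $|b-1|\le1/2$ on $[-t_0,t_0]$. Then

$$w_t=\frac{b(t\Delta)}{\mathbb E[b(t\Delta)\mid Z]}$$

is a weight. It satisfies $\mathbb E[w_t\mid Z]=1$ and

$$\mathbb E[w_t(e^{\mathrm it\Delta}-1)\mid Z]=\frac{\mathrm it\,\mathbb E[\Delta\mid Z]}{\mathbb E[b(t\Delta)\mid Z]}=0.$$

With $R$ from (5), both $R$ and $R+\Delta$ have conditional characteristic function $\hat\pi$ given $Z$. ∎

### A.3 Proof of Theorem 2.2

Subtract a member of $T$ from all members, so that $0\in T$. In (ii), subtract the distinguished function $f$. Put $\Gamma=1+\max_j|f_j|$.

Let $\mathcal E$ be the set of sums $Q(t,x)=\sum_ja_j(t)e^{tf_j(x)}$, with real Laurent polynomials $a_j$, that have no pole at $t=0$ for almost all $x$. Then $\Pi(T)=\{Q(0,\cdot):Q\in\mathcal E\}$. For $Q\in\mathcal E$, choose an integer $c\ge1$ such that all $t^ca_j(t)$ are polynomials, and put $\tilde Q=t^cQ$. Taylor's formula gives

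$$Q(t,x)=\frac1{(c-1)!}\int_0^1(1-y)^{c-1}(\partial_t^c\tilde Q)(yt,x)\,dy,$$

so $Q$ is tame.

We next check that $\dim\Pi(T)\le N$. The coefficient vectors of any $N+1$ elements $Q_l\in\mathcal E$ are linearly dependent over $\mathbb R(t)$. Hence $\sum_lb_l(t)Q_l=0$ for polynomials $b_l$ that do not all vanish at zero. Setting $t=0$ gives a linear relation among the $Q_l(0,\cdot)$.

**(i)** Let $Y$ make $T$ confusable, and let $Q\in\mathcal E$. For real $t\ne0$,

$$\mathbb E[e^{\mathrm itY}Q(-\mathrm it,X)\mid Z]=\sum_ja_j(-\mathrm it)\,\mathbb E[e^{\mathrm it(Y-f_j(X))}\mid Z]$$

is constant. By (6) and dominated convergence, it tends in $L^1$ to $\mathbb E[Q(0,X)\mid Z]$ as $t\to0$. This proves (3).

**(ii)** Choose $Q_1,\dots,Q_J\in\mathcal E$ whose values at zero form a basis of $\Pi(T)$. Apply Lemma A.2 to $Q=(Q_1,\dots,Q_J)^\top$.

We claim that each $e^{tf_j}$ is a combination of the $Q_l(t,\cdot)$. For any $E\in\mathcal E$ there is $c\in\mathbb R^J$ with $E(0,\cdot)=c^\top Q(0,\cdot)$, and then $(E-c^\top Q)/t\in\mathcal E$. Iterating from $E=e^{tf_j}$ gives a vector $b_j(t)$ of formal power series such that

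$$e^{tf_j(x)}=b_j(t)^\top Q(t,x) \tag{7}$$

holds coefficientwise, outside a single null set of $x$. Multiplying by $\psi^\top$ and integrating yields

$$b_j(t)^\top=\Big(\int e^{tf_j}\psi^\top d\nu\Big)G(t)^{-1}.$$

So $b_j$ converges near the disc $|t|\le t_0$, and (7) holds there as an identity of functions.

Let $Y$ be the variable in (5) for the weight of Lemma A.2. For $|t|\le t_0$,

$$\mathbb E[e^{\mathrm it(Y-f_j(X))}\mid Z]=\hat\pi(t)\,b_j(-\mathrm it)^\top\,\mathbb E[w_tQ(-\mathrm it,X)\mid Z]$$

is constant. For all other $t$ the left side is zero. Hence $T$ is confusable, and Lemma A.1 gives the density bounds. ∎

### A.4 Proof of Corollary 2.3

Let $\Lambda$ be a finite-dimensional space of linear functionals on $\mathbb R[\theta]$. Write $\Lambda_k$ for the subspace that annihilates all polynomials of degree less than $k$. Call $\Lambda$ *blind* if $\Lambda_k$ annihilates $\mathcal K_k$ for every $k\ge1$. By linear duality, this means that for each $F\in\mathcal K_k$ there is a polynomial $G$ of degree less than $k$ such that $\Lambda$ annihilates $F-G$.

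Choose a basis $\lambda_1,\dots,\lambda_N$ adapted to the filtration $\Lambda=\Lambda_0\supseteq\Lambda_1\supseteq\cdots$, with $\lambda_j\in\Lambda_{k_j}\setminus\Lambda_{k_j+1}$. Define

$$q_j(\xi)=\lambda_j\big(\theta\mapsto(\theta^\top\xi)^{k_j}\big)/k_j!.$$

On $\Lambda_k$, the map $\lambda\mapsto\lambda((\theta^\top\xi)^k)$ has kernel $\Lambda_{k+1}$. So the $q_j$ are linearly independent polynomials, and by regularity the $q_j(W)$ are linearly independent. If $F\in\mathcal K_{k_j}$ is the moment form of $\eta$, then $\lambda_j(F)=k_j!\operatorname{Cov}(\eta(Z),q_j(W))$. Therefore

$$\Lambda\text{ is blind}\iff\mathbb E[q_j(W)\mid Z]\text{ is constant for all }j. \tag{8}$$

Now let $\Lambda$ be spanned by the evaluations at the $N$ points of $T$. The functions

$$Q_j(t,x)=t^{-k_j}\lambda_j\big(\theta\mapsto e^{t\theta^\top\phi(x)}\big) \tag{9}$$

lie in $\mathcal E$ and satisfy $Q_j(0,X)=q_j(W)$. As $\dim\Pi(T)\le N$, their values at zero form a basis of $\Pi(T)$. By Theorem 2.2 and (8), $T$ is confusable if and only if $\Lambda$ is blind. This is the stated condition. ∎

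### A.5 Proof of Theorem 2.4

For a polynomial $G$, put $(G\lambda)(u)=\lambda(Gu)$.

**Lemma A.3.** *If $\Lambda$ is blind and closed under multiplication by polynomials, then $\dim\Lambda\le D$.*

*Proof.* Let $B$ be a graded vector space complement of $I$ in $\mathbb R[\theta]$, so that $\dim B=D$. It suffices to show that any $\lambda\in\Lambda$ annihilating $B$ is zero. Suppose inductively that $\lambda\in\Lambda_k$. The forms of degree $k$ are spanned by elements of $B$ and by products $GF$, with $F\in\mathcal K_j$ and $G$ a form of degree $k-j$. Since $G\lambda\in\Lambda_j$, blindness gives $\lambda(GF)=0$. Hence $\lambda\in\Lambda_{k+1}$. ∎

**(i)** Applying the lemma to the evaluations on a confusable set gives $L\le D$. For a curve as in the definition of $\kappa$, consider the span of

$$u\mapsto\partial_s^a\,u(\theta(s))\big|_{s=0},\qquad0\le a<N. \tag{10}$$

It is blind by definition and closed under multiplication by the Leibniz rule. It has dimension $N$, because some linear function of $\theta$ is a local coordinate on the curve. Hence $\kappa\le D$.

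Condition (4) says that the moment forms have no common zero in $\mathbb C^p\setminus\{0\}$. By the Nullstellensatz, this is equivalent to $D<\infty$. It remains to show that a common zero $v\ne0$ forces $L=\infty$.

If $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly dependent, all moment forms vanish on a real line. Every finite subset of that line is then confusable.

Otherwise, $\theta(s)=ve^{\mathrm is}+\bar ve^{-\mathrm is}$ traces a real ellipse, on which $\cos s$ and $\sin s$ are linear functions of $\theta$. For $F\in\mathcal K_k$, the trigonometric polynomial $F(\theta(s))$ has degree at most $k$. Its coefficients at $e^{\pm\mathrm iks}$ are $F(v)=0$ and $F(\bar v)=0$. So it is a polynomial of degree less than $k$ in $(\cos s,\sin s)$. By Corollary 2.3, every finite subset of the ellipse is confusable.

**(ii)** The space $\mathcal K_1$ consists of all linear forms vanishing on $V_0$. If $V_0=\{0\}$, then $D=1$. The bounds $L,\kappa\ge1$ always hold.

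**(iii)** Modulo the ideal generated by $\mathcal K_1$, the polynomial ring is $\mathbb R[s]$, through the substitution $\theta=sv$. A form $F\in\mathcal K_k$ becomes $F(v)s^k$. Thus $D=k_*$, and the curve $\theta(s)=sv$ gives $\kappa\ge k_*$.

Take any $k_*$ points on a line $\theta_0+\mathbb Rv$, and let $F\in\mathcal K_k$. If $k<k_*$, then $F(\theta_0+sv)$ has degree less than $k$ in $s$, because $F(v)=0$. If $k\ge k_*$, interpolate $F$ at these points by a polynomial of degree at most $k_*-1$. So the points are confusable. ∎

### A.6 Proof of Theorem 2.6

Put $r=m-1$. The space $\mathcal K_j$ is spanned by the forms

$$F_{j,a}(\theta)=\mathbb E[(\theta^\top W)^j\mid Z=z_a]-\mathbb E[(\theta^\top W)^j\mid Z=z_0],\qquad1\le a\le r.$$

For fixed $m$, Stirling's formula gives

$$\binom{p'+k}{k}\asymp\frac{\gamma_m^p}{\sqrt p}\quad\text{whenever }p'=p+O(1)\text{ and }k=p/r+O(1). \tag{11}$$

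**(i)** Since $L,\kappa\ge1$, we may assume that $p$ is large. Let $k=\lfloor(p-1)/r\rfloor$ and $J=r(k-1)$. The linear moment forms vanish on a subspace of dimension $J+1\le p-r$. We work in this subspace, with linear coordinates $u_0,\dots,u_J$.

List the forms $F_{j,a}$ with $2\le j\le k$ as $F^{(1)},\dots,F^{(J)}$, and put $d_l=j-1$ when $F^{(l)}=F_{j,a}$. Consider the equations

$$u_0=1+s,\qquad u_l=u_{l-1}^{d_l}+\delta F^{(l)}(u),\quad1\le l\le J. \tag{12}$$

At $s=\delta=0$ they are solved by $u=(1,\dots,1)$, and the Jacobian in $u$ is triangular with unit diagonal. The implicit function theorem gives a solution $u(s,\delta)$ that is analytic near $(0,0)$.

Let

$$\mathcal A=\{\beta\in\mathbb N_0^{J+1}:\ |\beta|\le k,\ \beta_{l-1}<d_l\text{ for }1\le l\le J\},\qquad N=|\mathcal A|.$$

At $\delta=0$ we have $u^\beta=(1+s)^{e(\beta)}$, where $e(\beta)=\sum_{l=0}^J\beta_l\,d_1\cdots d_l$. These exponents are distinct for $\beta\in\mathcal A$, by uniqueness of mixed radix expansions. So the Wronskian of the $N$ functions $s\mapsto u(s,0)^\beta$ at $s=0$ is a nonzero Vandermonde determinant. Fix a small $\delta\ne0$ for which the Wronskian is still nonzero.

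On the resulting curve, polynomials of degree at most $k$ match any analytic function up to $O(s^N)$. Since the $N$ monomials are linearly independent on the curve, it also contains $N$ points at which they interpolate arbitrary values. This handles all moment forms of degree greater than $k$. The linear moment forms vanish on the curve. By (12), each $F^{(l)}\in\mathcal K_{d_l+1}$ agrees on the curve with $(u_l-u_{l-1}^{d_l})/\delta$, which has degree $d_l$. Hence $\kappa\ge N$ and, by Corollary 2.3, $L\ge N$.

It remains to count $\mathcal A$. The $r$ constraints with $d_l=1$ force $r$ coordinates to vanish, leaving $p'=J+1-r$ coordinates. Among the $\binom{p'+k}{k}$ vectors in $\mathbb N_0^{p'}$ with sum at most $k$, the fraction in which a given coordinate is at least $d$ equals

$$\prod_{a=0}^{d-1}\frac{k-a}{p'+k-a}\le\zeta^d,\qquad\zeta=\frac{k}{p'+k}.$$

There are at most $r$ constraints for each $d\ge2$. The excluded fraction is therefore at most $r\zeta^2/(1-\zeta)$. As $p\to\infty$, we have $\zeta\to1/m$, so this bound tends to $1/m\le1/2$. Thus $N\ge\frac13\binom{p'+k}{k}$ for large $p$, and (11) finishes the proof.

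**(ii)** We use three facts about semialgebraic sets (Bochnak et al., 1998, Chapters 2 and 9):

- Projections are semialgebraic and do not increase dimension.
- If a semialgebraic map has image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$.
- A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.

Let $k=\lceil p/r\rceil$ and $N=\binom{p+k+1}{k}+1$. Regard the coefficients of $F'=(F_{j,a})_{j\le k}$ and $F''=(F_{j,a})_{k<j<N}$ as free variables. Up to multinomial factors, they are the moment contrasts. Let $\mathcal B$ be the semialgebraic set of pairs $(F',F'')$ for which there are $N$ distinct points on which each $F_{j,a}$ agrees with a polynomial of degree less than $j$. By Corollary 2.3, it suffices to show that $\mathcal B$ has measure zero.

The tuple $F'$ contains $rk\ge p$ forms. For almost every $F'$, the resultant of $p$ of them is nonzero, so they have no common zero in $\mathbb C^p\setminus\{0\}$. Fix such an $F'$. The tuples $G=(G_{j,a})_{j\le k}$ with $\deg G_{j,a}<j$ form a space of dimension

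$$M=r\sum_{j=1}^k\binom{p+j-1}{p}=r\binom{p+k}{k-1}.$$

For every $G$, the system $F'=G$ has no projective solution at infinity, and hence has finitely many solutions. So the set $\mathcal T$ of $N$-tuples of distinct points that solve a common such system has dimension at most $M$.

Fix $T\in\mathcal T$, and let $H(j)$ be the dimension of the space of polynomials of degree at most $j$ restricted to $T$. Then $H(N-1)=N$ and $H(k)\le\binom{p+k}{k}$. Among forms of degree $j$, those that agree on $T$ with a polynomial of lower degree form a subspace of codimension $H(j)-H(j-1)$. The tuples $F''$ compatible with $T$ therefore have codimension

$$r\big(N-H(k)\big)\ge r\left(\binom{p+k}{k-1}+1\right)>M.$$

Their union over $T\in\mathcal T$ has positive codimension. This union is the fiber of $\mathcal B$ over $F'$, so $\mathcal B$ has measure zero by Fubini's theorem. The second inequality in (ii) follows from (11).

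Finally, we justify the approximation claim made before the theorem. As in Lemma A.2, choose bounded functions $\psi_\beta$ dual in $L^2(\nu)$ to the monomials $\phi^\beta$ with $|\beta|<N$. Add $\sum_{\beta\ne0}c_{\beta,a}\psi_\beta\,\nu$ to the conditional law at $z_a$, for $1\le a\le r$. For small coefficients this preserves regularity, and it shifts the contrasts by exactly $c_{\beta,a}$. ∎

### A.7 Proof of Theorem 3.1

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_Z$, and let $\mu$ be the Gaussian spectral measure of the residual kernel. In the complexification of $\mathcal H$, put

$$c_P(\theta,t)=\mathbb E_P\big[e^{\mathrm it(Y-\theta^\top W)}\big(k_Z(Z,\cdot)-\mathbb E_Pk_Z(Z,\cdot)\big)\big].$$

The square root of HSIC is $S_P(\theta)=\big(\int\|c_P(\theta,t)\|^2\mu(dt)\big)^{1/2}$. Write $\hat S_n$ for its empirical version.

**Step 1: uniform deviation.** Expand $e^{-\mathrm it\theta^\top W}=\sum_\beta(-\mathrm it)^{|\beta|}\theta^\beta W^\beta/\beta!$, and let $b$ bound the coordinates of $W$. The empirical covariance of $e^{\mathrm itY}W^\beta$ and $k_Z(Z,\cdot)$ has root mean square error at most $Cb^{|\beta|}n^{-1/2}$. By Minkowski's inequality, the supremum over $\Theta$ of the error in $c_P(\theta,t)$ has root mean square at most $Ce^{pb|t|}n^{-1/2}$. Integrating against $\mu$ gives

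$$\mathbb E\sup_\Theta|\hat S_n-S_P|^2\le C'/n,$$

uniformly in $P$. Since $S_P(\theta^0)=0$, Markov's inequality yields $A$ such that, with probability at least $1-\alpha$,

$$\theta^0\in\hat C_n\subseteq\{\theta\in\Theta:S_P(\theta)\le2An^{-1/2}\}. \tag{13}$$

**Step 2: two interpolation bounds.** Let $\theta_0,\dots,\theta_D\in\Theta$ have pairwise distances at least $\rho>0$. For a functional $\lambda(u)=\sum_ja_ju(\theta_j)$, put $|\lambda|^2=\sum_{|\beta|\le D}\lambda(\theta^\beta)^2$. Then

$$|a_j|\le C\rho^{-D}|\lambda|,\qquad|\lambda(u)|\le C|\lambda|\,\|u\|_{C^D(\Theta)}, \tag{14}$$

where $C$ depends only on $p$ and $D$.

For the first bound, apply $\lambda$ to $\prod_{l\ne j}\langle\theta-\theta_l,\theta_j-\theta_l\rangle/\|\theta_j-\theta_l\|^2$.

For the second, it suffices to interpolate $u$ at these points by a polynomial of degree at most $D$ with coefficients bounded by $C\|u\|_{C^D}$, as in Kergin (1980). Write

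$$u(\theta)=u(\theta_D)+\Big\langle\theta-\theta_D,\int_0^1\nabla u(\theta_D+y(\theta-\theta_D))\,dy\Big\rangle.$$

The components of the integral have $C^{D-1}$ norm at most $C\|u\|_{C^D}$. Interpolate them at $\theta_0,\dots,\theta_{D-1}$ by induction.

**Step 3: a uniform lower bound.** We claim that there is $c>0$ such that, for all laws $P$ occurring in $\mathcal M$ and all points as in Step 2,

$$\max_jS_P(\theta_j)\ge c\rho^D. \tag{15}$$

Suppose not. Then there are laws $P_l$ and $\rho_l$-separated sets $T_l$ of size $D+1$ with $\rho_l^{-D}\max_{T_l}S_{P_l}\to0$. The laws of $(W,Y,Z)$ are tight. After passing to a subsequence, they converge weakly to a law $P_\infty$ with the same marginal for $(W,Z)$.

Let $\Lambda^l$ be the span of the evaluations on $T_l$, and choose a basis that is orthonormal for $|\cdot|$. By (14) and separability of $C^D(\Theta)$, these bases converge weak-star along a further subsequence. The limits are still orthonormal, so their span $\Lambda$ has dimension $D+1$ on polynomials. By (14), multiplication by each coordinate has bounded matrices in these bases. Taking limits shows that $\Lambda$ is closed under multiplication by polynomials.

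We show that $\Lambda$ is blind. Fix $\eta\in\mathcal H$, which is bounded and continuous, and put

$$u_{l,t}(\theta)=\mathbb E_{P_l}\big[(\eta(Z)-\mathbb E\eta(Z))\,e^{\mathrm it(Y-\theta^\top W)}\big].$$

For each $t$ we have $u_{l,t}\to u_{\infty,t}$ in $C^D(\Theta)$, by weak convergence and the uniform bounds on derivatives of each order. Let $\lambda\in\Lambda$ be the limit of $\lambda^l\in\Lambda^l$. By (14),

$$\Big(\int|\lambda^l(u_{l,t})|^2\mu(dt)\Big)^{1/2}\le C\|\eta\|_{\mathcal H}\,|\lambda^l|\,\rho_l^{-D}\max_{T_l}S_{P_l}\longrightarrow0.$$

Fatou's lemma gives $\lambda(u_{\infty,t})=0$ for almost all $t$.

Now let $\lambda\in\Lambda_k$. Expand $e^{-\mathrm it\theta^\top W}$ in its power series, divide by $t^k$, and let $t\to0$ through such values. This gives $\operatorname{Cov}(\eta(Z),\lambda((\theta^\top W)^k))=0$ for every $\eta\in\mathcal H$. Since $k_Z$ is characteristic, a finite signed measure of total mass zero that annihilates $\mathcal H$ vanishes. So the same identity holds for all bounded measurable $\eta$. Thus $\Lambda$ is blind, which contradicts Lemma A.3 and proves (15).

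**Step 4: covering.** Choose $\rho=Cn^{-1/(2D)}$ with $c\rho^D>2An^{-1/2}$. On the event (13), a maximal $\rho$-separated subset of $\hat C_n$ has at most $D$ points, by (15). This proves (i) and (ii).

For (iii), fix $\rho>0$. The infimum of $\max_TS_P$ over all $P$ and all $\rho$-separated sets $T\subset\Theta$ of size $L+1$ is positive. Otherwise, tightness and Fatou's lemma, applied as above, would give a law of $(W,Y,Z)$ with $L+1$ distinct solutions of (1). Drawing $Y$ from its conditional law given $(W,Z)$ would make these solutions confusable, which is impossible. So for all large $n$, uniformly in $P$, the right side of (13) is covered by $L$ balls of radius $\rho$. Letting $\rho$ decrease slowly with $n$ proves (iii). ∎

### A.8 Proof of Theorem 3.2

Multiplying $Y$ and all parameters by a small positive constant preserves (1). We use this to place the models below in $\mathcal M$. Note also that, given $\ell+1$ points with pairwise distances at least $2\rho$, any list of length $\ell$ is at distance at least $\rho$ from one of them.

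**(i)** Take a confusable set of size $\ell+1$. By Theorem 2.2, the response can be chosen square integrable. After rescaling, a single law $P$ forms a pair in $\mathcal M$ with each of the $\ell+1$ points. One of them is missed with probability at least $1/(\ell+1)$.

**(ii)** Take a curve $\theta(s)$ with contact of order $N$, and let $\Lambda$ be the blind space spanned by (10). Define $Q_j$ by (9). These functions are tame, with constant $\Gamma$, because $\phi$ is bounded. By (8), Lemma A.2 applies and provides a weight $w$. Put

$$d_s(t,z)=\mathbb E\big[w_te^{-\mathrm it\theta(s)^\top W}\big]-\mathbb E\big[w_te^{-\mathrm it\theta(s)^\top W}\mid Z=z\big].$$

By Lemma A.2(ii), $\partial_s^ad_s(t,z)$ vanishes at $s=0$ for all $a<N$. For a small $s_0\le1$, each mixed derivative in $(s,t)$ is bounded on $[0,s_0]\times[-t_0,t_0]$, uniformly in $z$. Also $d_s(0,z)=0$, and $d_s$ is conjugate symmetric in $t$. By Taylor's formula, the functions $s^{-N}d_s(\cdot,z)$ with $0<s\le s_0$ form an admissible family.

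Let $\omega$ be as in Lemma A.2, let $|\nu|$ be the total mass of $\nu$, and define

$$w^s_t(x,z)=w_t(x,z)+|\nu|^{-1}\omega(x,z)\,e^{\mathrm it\theta(s)^\top\phi(x)}\,d_s(t,z).$$

Since $\mathbb E[\omega\mid Z]=|\nu|$, the variable $\mathbb E[w_t^se^{-\mathrm it\theta(s)^\top W}\mid Z]$ is constant.

Apply Lemma A.1, with $\delta=1/4$, to the single family consisting of all the functions $w-1$ and $s^{-N}(w^s-w)$. By linearity, we obtain conditional densities $p_s$ of $Y$ given $(X,Z)$ with Fourier transforms $\hat\pi w^s$, and

$$p_0\ge\tfrac34\pi,\qquad|p_s-p_0|\le\tfrac14s^N\pi,\qquad p_s\le\tfrac32\pi.$$

Under the corresponding law $P_s$, the parameter $\theta(s)$ satisfies (1). One common rescaling puts all these pairs in $\mathcal M$. Moreover, $\operatorname{KL}(P_s\|P_0)\le\chi^2(P_s\|P_0)\le s^{2N}$. By Pinsker's inequality, the total variation distance between $P_s^n$ and $P_0^n$ is at most $\sqrt n\,s^N$.

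Take the values $s=ac'n^{-1/(2N)}$ for $a=0,\dots,\ell$, with $c'>0$ small. All total variation distances are then at most $1/(2\ell+2)$. Since $\theta'(0)\ne0$, the rescaled parameters have pairwise distances at least $2cn^{-1/(2N)}$ for some $c>0$. Under $P_0^n$, one of them is at distance at least $cn^{-1/(2N)}$ from the list with probability at least $1/(\ell+1)$. Under its own law, the same event has probability at least $1/(2\ell+2)$. ∎
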